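# A Permanent Disagreement Dividend in Teams Searching for a Breakthrough

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an infinite-horizon game in which Bayesian co-workers look for the one good technology among several. Effort is hidden, its cost is quadratic, and a breakthrough settles the debate. For arbitrary full-support priors and teams that are not too small, we bound long-run search effort from below, in every pure-strategy equilibrium, by an explicit function of an index of disagreement. The bound is sharp for large teams. It implies that any fixed disagreement, replicated over enough players, sustains more long-run effort than any common prior. When ordinary technologies yield some output and both players and technologies are numerous, nearly identical priors can deliver almost all the output promised by the good technology, even if no such technology exists. If it exists and is drawn from the average prior, the same teams lose almost no output per member while looking for it.

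*JEL* Codes: C73, D23, D83, M11, O31.

**Keywords:** disagreement; diversity; free riding; experimentation; teamwork.

## 1 Introduction

> *"It is this deception which rouses and keeps in continual motion the industry of mankind."*
>
> (Adam Smith)

A researcher who believes that her colleagues are on the wrong track has a reason to work hard: one success would bring them over to her side. Bonomi (2024, 2025) shows that this motive can make a divided team more productive than any team whose members agree. His games last two periods, and the gain comes from a burst of early effort. One may doubt that it matters for a large and lasting organization. Colleagues see the same evidence. They can postpone their own work while their rivals fail, and they can leave the job of persuasion to their allies. We therefore ask how long the disagreement dividend can last and how large it can be.

Think of a laboratory split over which drug target to pursue, or of engineers who back different battery chemistries. Everyone expects some approach to prove itself eventually. In the meantime, work on any approach yields routine improvements. The decisive result may take many years, and it may never come.

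Our model describes such a team. There are $N$ players and $K$ technologies. Each unit of effort yields routine output $\ell$. Everybody believes that exactly one technology also generates breakthroughs, which raise its return to $h>\ell$, but priors about its identity differ. Effort is hidden and has quadratic cost, and we study pure strategies. After the first breakthrough, the players adopt the good technology and play the static equilibrium, in which each exerts effort $h$ and produces $h^2$. We call $h^2$ the *promised output*.

We first show that agreement imposes a ceiling. In every equilibrium of a large like-minded team, effort per member is at most $h+o(1)$ at all dates, whatever the common prior.

Our main result gives a floor for disagreeing teams. We define an index $J\geq1$ of the disagreement that common evidence short of a breakthrough cannot remove. It equals one only when all priors coincide. With full-support priors and $N/K$ large, long-run search effort per member in every equilibrium is at least, approximately, the positive root of
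$$e(e-\ell)=J\,(h^2-\ell e).$$
This root exceeds $h$ whenever $J>1$, and no larger function of $J$ is a valid bound. The result holds for every discount rate. If no technology is in fact good, the dividend is paid forever.

For $\ell>0$, the equation also shows that output $\ell e$ tends to $h^2$ as $J$ grows. A large and sufficiently divided team thus produces the promised output from ordinary technologies alone. It beats every like-minded team by a factor approaching $h/\ell$. Nobody needs to be dogmatic for this to happen. With $N=K$, it suffices that each player give a pet idea probability $1/\sqrt N$ in place of $1/N$. If a good technology does exist and is drawn uniformly, this team loses a vanishing amount of output per member while searching, whereas a like-minded team does not.

We prove that equilibria exist in large replicas of any team with full-support priors, and in all our examples. We do not prove existence for every small team.

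### 1.1 Literature Review

The mechanism is due to Bonomi (2024), who studies two players with dogmatic models and a hypothesis-testing rule. Bonomi (2025) allows Bayesian players, hidden effort and $N$ members. With one technology, he relates output to the variance of priors and derives negative assortative matching. He also treats two players with two technologies. Both papers have two periods. We obtain an infinite-horizon result for any number of technologies, identify its sharp constant, and show that the dividend can close the whole gap between ordinary and good technologies.

Che and Kartik (2009) show that differences of opinion encourage the collection of evidence. Kitcher (1990) and Hong and Page (2004) value diversity because it spreads search over more approaches. Our like-minded teams are free to spread their search too, so the gain here comes from incentives. Van den Steen (2004) observes that people with different priors are overoptimistic about the actions they choose. Gervais and Goldstein (2007) show that overconfidence can offset the free riding described by Holmström (1982). Static optimism cannot account for our result, since no belief justifies effort above $h$ in the one-shot game.

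Our game combines exponential bandits (Keller et al., 2005), hidden effort (Bonatti and Hörner, 2011) and negatively correlated arms (Klein and Rady, 2011). Measuring losses against the full-information payoff follows Bolton and Harris (2000) and Keller and Rady (2020). Cetemen et al. (2020) obtain extra team effort from signal jamming, a force absent here. These papers assume a common prior. Nyarko (1991) and Fudenberg et al. (2017) show that a single misspecified learner may never settle on a model.

Section 2 gives an example and Section 3 the model. Section 4 treats like-minded teams, and Section 5 contains the main results. Section 6 considers steady states, welfare and monitoring. Section 7 concludes. Proofs are in the appendix.

## 2 A Simple Illustration

Ann is one of $N$ very patient engineers, each with a pet idea. She gives her own idea probability $A/N$ of being the good one and treats the other ideas alike. Her colleagues think in the same way about theirs. The team is like-minded if $A=1$.

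Suppose that everyone puts effort $e$ into her own idea. Failures then accumulate at the same rate on all ideas, so beliefs do not move. The expected wait for a breakthrough is $1/e$. Afterwards Ann will earn the flow payoff $f=(N-\frac12)h^2$. Until then she earns $\ell Ne-e^2/2$. Her first-order condition is
$$\underbrace{e}_{\text{marginal cost}}=\underbrace{\ell}_{\text{routine return}}+\underbrace{\frac AN}_{\text{chance of success}}\times\underbrace{\frac{f-\ell Ne+e^2/2}{e}}_{\text{value of ending the debate}}.$$

At $A=1$ the solution is $e=h$. For large $N$, the condition becomes $e(e-\ell)=A(h^2-\ell e)$.

Let $\ell=1$ and $h=2$, so that the promised output is $4$, and suppose that none of the ideas is good. A like-minded team produces $2$ per member forever. With $A=6$ it produces $3$, and with $A=100$ about $3.89$. Ann believes that she can end the debate much more cheaply than her colleagues can. She therefore keeps raising her effort until the team's output is close to what she expects from winning.

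This is one equilibrium for one symmetric set of priors. In general beliefs move, players change sides, and effort may come in bursts. Our results allow for all of this.

## 3 The Production Game

### 3.1 Objective Process

Time is continuous and the discount rate is $r>0$. There are $N\ge2$ players and $K\ge2$ technologies. Player $i$ puts effort $e_{ik}\ge0$ into technology $k$. We write
$$e_i=\sum_ke_{ik},\qquad E_k=\sum_ie_{ik},\qquad E=\sum_ie_i,\qquad e=E/N.$$

Technology $k$ yields a flow $\ell E_k$ of routine output, where $\ell\ge0$. An *ordinary* technology yields nothing else. A *good* technology also yields breakthroughs at Poisson rate $E_k$, each worth $R>0$. Its expected return on effort is $h=\ell+R$. Each player values the team's whole output and pays the flow cost $e_i^2/2$.

We consider two objective situations. In one, exactly one technology is good. In the other, none is.

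### 3.2 Subjective Models and Disagreement

Every player believes that exactly one technology is good. Player $i$ gives technology $k$ prior probability $p_{ik}$. Priors are common knowledge, and the team is *like-minded* if they coincide.

A piece of common evidence is a likelihood vector $z\in\mathbb R^K_{++}$. It leads to the posteriors $p_{ik}(z)=p_{ik}z_k/(p_i\cdot z)$. The *conviction* of player $i$ is
$$J_i(z)=K\max_kp_{ik}(z).$$
It measures how much more likely she finds her favorite technology than a randomly chosen one.

**Definition 1.** For full-support priors, the *disagreement index* is
$$J=\inf_{z\in\mathbb R^K_{++}}\left(\frac1N\sum_i\sqrt{J_i(z)}\right)^2.$$

**Lemma 1.** *We have $J\ge1$, with equality if and only if the team is like-minded. The index does not change when all players update on common evidence, or when each player is replaced by $n$ copies of herself.*

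Some evidence can always leave a like-minded team with no favorite. The index records how much conviction must remain in a divided team.

### 3.3 Timeline and Equilibrium

During the search, efforts and routine output are not observed. Breakthroughs are public, and the first one identifies the good technology. From then on the team plays the static equilibrium: everyone exerts effort $h$ on that technology and earns the flow $f=(N-\frac12)h^2$.

A *plan* for player $i$ is a bounded measurable path $(e_{ik}(t))_k$, to be followed until the first breakthrough. Define
$$z_k(t)=\exp\Big(-\int_0^tE_k\Big),\qquad S_i(t)=p_i\cdot z(t),\qquad F=f+rR,\qquad \phi=F/N.$$
Thus $S_i(t)$ is the probability that $i$ assigns to no breakthrough by $t$. Note that $\phi\to h^2$ as $N\to\infty$.

The first breakthrough is worth $F/r$ to each player. Integrating by parts, player $i$'s expected payoff is $F/r-L_i$, where her *loss* is
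$$L_i=\int_0^\infty\exp(-rt)\,S_i(t)\,g_i(t)\,dt,\qquad g_i=F-\ell E+\tfrac12e_i^2.\tag{1}$$

**Definition 2.** An *equilibrium* is a profile of plans in which each player minimizes her loss given the other plans. Its *long-run effort* is
$$\bar e=\liminf_{T\to\infty}\frac1T\int_0^Te(t)\,dt.$$

If no technology is good, the plans are followed forever, and long-run output per member is $\ell\bar e$.

Extra effort on $k$ at date $t$ reduces the chance of having to bear future losses. Its marginal value to $i$ through this channel is
$$m_{ik}(t)=\frac{p_{ik}}{S_i(t)}\int_t^\infty\exp(-r(s-t))\,z_k(s)\,g_i(s)\,ds.\tag{2}$$
Let $\mu_i=\max_km_{ik}$.

**Lemma 2.** *In equilibrium, at almost every date, $e_i=\max\{0,\ell+\mu_i\}$ and player $i$ works only on technologies that maximize $m_{ik}$.*

### 3.4 Discussion of the Main Assumptions

**Payoffs and monitoring.** Quadratic costs, shared output and hidden effort are as in Bonomi (2025). When $\ell=0$, good and ordinary technologies correspond to the two views in the opening example of Bonomi (2024). Static play after a breakthrough rules out incentives from repeated-game rewards. Section 6 gives a narrower result for observable effort.

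**Beliefs.** Nobody entertains the possibility that all technologies are ordinary. This is what keeps the debate open when every approach keeps failing, and our results on permanence depend on it. Like-minded teams make the same assumption and gain nothing comparable. Theorem 2 involves no misspecification.

## 4 One Prior: The Limits of Agreement

**Proposition 1.** *In every equilibrium of a like-minded team, at almost every date,*
$$e(t)\le h_N:=h\,(1+2N^{-1/3}).$$
*If all players exert the same total effort, then $e(t)\le h$.*

The common prior need not have full support, so the proposition covers teams that are certain of having the right technology. Uncertainty gives a like-minded team a reason to learn, but it also lowers the direct return on effort. The first effect at most makes up for the second.

## 5 Competition of Ideas in the Long Run

### 5.1 The Permanent Dividend

**Theorem 1.** *Let priors have full support and let $\phi>\ell^2$. In every equilibrium, $\bar e\ge e^*$, where $e^*$ is the positive root of*
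$$(e-\ell)\Big(e+\frac{rK}N\Big)=J\,(\phi-\ell e).\tag{3}$$

The condition $\phi>\ell^2$ holds in all large teams, and for every $N\ge2$ if $h>2\ell/\sqrt3$.

The argument has two parts. First, some technology receives at most a share $1/K$ of all effort, and nobody rules it out. In the long run, no player can therefore expect discovery at a rate above $E/K$. If output falls short of the promise, each must expect a large cumulative loss. Second, a player's incentive is at least her expected loss times her conviction divided by $K$, and the index says that convictions cannot all be small. The difficulty is that future bursts of effort may give a player reason to delay discovery. The proof finds enough dates at which this cannot happen.

As $N/K\to\infty$, the root of (3) tends to
$$e_\infty(J)=\tfrac12\Big(\sqrt{(J-1)^2\ell^2+4Jh^2}-(J-1)\ell\Big).$$
This function is strictly increasing, with $e_\infty(1)=h$. It equals $h\sqrt J$ if $\ell=0$, and it tends to $h^2/\ell$ as $J\to\infty$ if $\ell>0$.

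**Proposition 2 (Any disagreement pays).** *Fix $K$ and a finite list of full-support priors, not all equal. Form a team with $n$ players holding each prior. There is $\varepsilon>0$ such that, for all large $n$, this team has an equilibrium, and each of its equilibria has long-run effort at least $\varepsilon$ above that of every equilibrium of every like-minded team of the same size.*

**Proposition 3 (Sharpness).** *For each $A>1$ there is a sequence of teams with full-support priors, $N/K\to\infty$ and $J\to A$, and a sequence of their equilibria with $\bar e\to e_\infty(A)$.*

### 5.2 When a Good Technology Exists

If a good technology exists and is found, all teams end up producing the same amount. What matters then is the output lost on the way. Define the *shortfall* $\Delta$ as $Nh^2/r$, the discounted output of a team that knows the answer, minus the team's expected discounted output.

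**Theorem 2.** *Let $\ell>0$ and $\phi>\ell^2$.*

*(i) Let priors have full support, let the good technology be drawn from the average prior $\pi$, and set $\kappa=\min_{i,k}p_{ik}/\pi_k$. In every equilibrium,*
$$\Delta\le\frac{K(\phi-\ell^2)}{\ell\kappa J}+\frac{h^2}{2r}.$$

*(ii) Let the good technology be drawn uniformly and let $\ell h_N\le h^2$. In every equilibrium of any like-minded team,*
$$\Delta\ge\frac{K(h^2-\ell h_N)}{h_N+rK/N}-R.$$

### 5.3 Self-Fulfilling Promises

A *pet-idea team* is the team of Section 2. It has $N=K$, $p_{ii}=A/N$ for some $A\in[1,N)$, and the remaining probability spread evenly.

**Theorem 3.** *Let $\ell>0$. There is a constant $C$, depending only on $h,\ell,r$, such that for all large $N$ and all $A\in[1,N/2]$ the pet-idea team has an equilibrium, and in every equilibrium:*

*(i) if no technology is good, long-run output per member is at least $h^2-CA^{-1/3}$;*

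*(ii) if the good technology is drawn uniformly, the shortfall per member is at most $CA^{-1/3}$.*

*For like-minded teams with $N=K\to\infty$, the first quantity is at most $\ell h+o(1)$ and the second is at least $hR/(h+r)-o(1)$. If $A$ stays bounded as $N\to\infty$, the pet-idea team has equilibria in which the first quantity stays bounded away from $h^2$.*

With $A=\sqrt N$, any two priors are within $N^{-1/2}$ in total variation, and every player thinks that her own idea will almost surely fail. The team still delivers the promised output in the limit.

**Team Formation.** *A manager must staff a large project with many equally promising approaches. She does not know whether any of them will lead to a breakthrough. By Theorem 3, she can insure long-run output against this risk by hiring, for each approach, one person who rates it many times higher than the others do. She needs neither incentive pay nor knowledge of who is right.*

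## 6 Steady States, Welfare, and Monitoring

The stationary equilibrium of Section 2 has a counterpart for arbitrary priors.

**Definition 3.** A *steady state* consists of evidence $z$ and constant plans with three properties. Every technology receives effort $E/K$. Each player works only on her most likely technologies under $p_i(z)$. Finally, $e_i>\ell$ and
$$(e_i-\ell)(rK+E)=J_i(z)\,g_i\qquad\text{for all }i.\tag{4}$$

**Proposition 4.** *Let priors have full support.*

*(i) A steady state exists. Its evidence is unique up to scale, and the efforts $e_i$ are unique. They satisfy $\ell E<F+\ell^2/2$.*

*(ii) Its plans form an equilibrium of the game with priors $p_i(z)$.*

*(iii) If $(J-1)(N-1)h>r(K-1)$, then $e>h$.*

The evidence acts like the odds in the pari-mutuel market of Eisenberg and Gale (1959): it handicaps popular technologies until all attract equal backing. By part (iii), even two patient players with any disagreement exceed effort $h$ in their steady state.

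**Welfare.** Suppose that $\ell>0$ and no technology is good. In the steady state of a pet-idea team, individual costs stay bounded as $N$ grows, while the output each member enjoys is of order $N$. As $A\to\infty$ with $A\le N/2$, every member's true long-run payoff therefore exceeds what she could get in a like-minded team by a factor of at least $h/\ell-o(1)$.

When $\ell=0$, the dividend takes the form of faster discovery.

**Proposition 5.** *Let $\ell=0$. A planner who has a uniform prior, maximizes the average payoff, and takes play after the breakthrough as given chooses the constant effort $e^P$ solving $e(rK+Ne/2)=NF$. Every steady state has $e\le e^P$. In the pet-idea team, steady-state effort tends to $e^P$ as $A\to N$.*

In a steady state, then, disagreement never causes excessive total search, and extreme disagreement removes free riding in search. As $r\to0$, the resulting discovery rate is $\sqrt{2N-1}$ times that of the like-minded steady state.

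**Monitoring.** Call a profile of plans *self-enforcing* if, at every date, each player's continuation loss is at most what she can guarantee against arbitrary search behavior by the others. Given static play after the breakthrough, the path of any pure-strategy equilibrium with bounded effort has this property, whether or not effort is observed.

**Proposition 6.** *Consider a pet-idea team with $p_{ii}=1-\delta$, and let $\omega=2(1+N\delta)\sqrt{2\phi/N}$. Every self-enforcing profile satisfies*
$$\bar e\ge\frac{\phi-r\omega}{\ell+\omega}.$$
*In particular, $\ell\bar e\ge h^2-o(1)$ if $\ell>0$, $N\to\infty$ and $\delta\sqrt N\to0$.*

The promise is thus kept with observable effort as well, although our proof needs much stronger conviction in that case.

## 7 Conclusion

In a team that searches for a conclusive breakthrough, the effort created by disagreement need not fade. Bayesian updating and an unlimited opportunity to wait do not remove it. In large teams, its guaranteed size is determined by the conviction that survives all common evidence. When that conviction is large and routine work is productive, the team produces what its members expect from the right technology even if none of them has it.

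Two questions remain open. One is whether the sharp bound extends to inconclusive evidence. The other is how much of the dividend from mild disagreement survives when colleagues can watch each other work.

## A Appendix

### A.1 Preliminaries

Statements about time derivatives hold almost everywhere. We write $\underline p=\min_{i,k}p_{ik}$. We use the Kakutani–Glicksberg theorem: a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if it has a closed graph and nonempty convex values (Glicksberg, 1952).

**Lemma A.1.** *Let $\psi$ be bounded and Lipschitz on $[0,\infty)$. If $\psi'\ge r(\psi-a)$ wherever $\psi>a$, then $\psi\le a$.*

*Proof.* Once positive, $\psi-a$ would stay positive and grow at least exponentially. ∎

**Proof of Lemma 1.** Each $J_i(z)$ is at least one. For a common prior $p$, the evidence $z_k=1/p_k$ gives $J=1$. Conversely, if $J=1$, all posteriors tend to the uniform distribution along a minimizing sequence. Then $z_j/z_k\to p_{ik}/p_{ij}$ for every $i,j,k$, so the priors coincide. Updating only reparametrizes $z$, and replication leaves the average unchanged. ∎

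By the Cauchy–Schwarz inequality, for any evidence $v$ and positive numbers $V_i$,
$$\Big(\frac1N\sum_iJ_i(v)V_i\Big)\Big(\frac1N\sum_i\frac1{V_i}\Big)\ge J.\tag{A.1}$$
By continuity this also holds for nonzero $v\ge0$.

**Proof of Lemma 2.** We allow a cap $B\in(0,\infty]$ on $e_i$. Fix a plan that respects the cap, and let $d$ be the difference between another such plan and this one. Plans are bounded, so we may differentiate (1) under the integral and exchange the order of integration. The derivative of $L_i$ in direction $d$ is
$$\int_0^\infty\exp(-rt)\,S_i\sum_kd_k\,(e_i-\ell-m_{ik})\,dt.$$
It is nonnegative for every such $d$ if and only if, almost everywhere,
$$e_i=\min\{B,\max\{0,\ell+\mu_i\}\},\qquad e_{ik}>0\Rightarrow m_{ik}=\mu_i.\tag{A.2}$$
Taking $B=\infty$ proves the lemma. ∎

Write $p_{ik}(t)=p_{ik}(z(t))$, and let
$$\eta_i=\sum_kp_{ik}(t)E_k=-S_i'/S_i,\qquad \zeta_i=\sum_kp_{ik}(t)e_{ik}\le e_i.$$
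The function $m_{ik}$ is bounded and satisfies $m_{ik}'=(r+\eta_i)m_{ik}-p_{ik}(t)g_i$. Hence $\mu_i$ is Lipschitz, and almost everywhere $\mu_i'=m_{ik}'$ for every maximizing $k$. Multiplying by $e_{ik}$ and summing over $k$, condition (A.2) gives
$$e_i\mu_i'=(r+\eta_i)e_i\mu_i-\zeta_ig_i.\tag{A.3}$$
In equilibrium we use the Lipschitz version of $e_i$ given by Lemma 2.

Finally, define
$$G=F-\ell E,\qquad u_k(t)=\int_t^\infty\exp(-r(s-t))\,z_k(s)\,G(s)\,ds.$$
Since $g_i\ge G$, every equilibrium satisfies
$$e_i-\ell\ge p_{ik}u_k/S_i\qquad\text{for all }i,k.\tag{A.4}$$

### A.2 Proof of Proposition 1

With a common prior, every $\eta_i$ equals $\eta=\sum_j\zeta_j$. For a nonempty set $I$ of players, let $Q_I$, $E_I$ and $\zeta_I$ be the sums over $I$ of $e_i^2$, $e_i$ and $\zeta_i$. Let $M_I=\max_{i\in I}e_i^2$.

Suppose that $Q_I>Nh^2$. Since $hE_I\le(Q_I+Nh^2)/2$, we have $Q_I>\ell E_I$. Sum (A.3) over $I$, and use $\eta\ge\zeta_I$ and $E\ge E_I\ge\zeta_I$:
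$$\begin{aligned}\tfrac12Q_I'&\ge(r+\zeta_I)(Q_I-\ell E_I)-\zeta_I\big(f+rR-\ell E_I+\tfrac12M_I\big)\\&\ge r(Q_I-hE_I)+\zeta_I\big(Q_I-f-\tfrac12M_I\big).\end{aligned}$$
It follows that
$$Q_I>\max\{Nh^2,\;f+\tfrac12M_I\}\quad\Longrightarrow\quad Q_I'\ge r(Q_I-Nh^2).\tag{A.5}$$

First let $I$ be the whole team. If efforts are equal, then $M_I=Q_I/N$, and the premise of (A.5) holds whenever $Q_I>Nh^2$. Lemma A.1 gives $e\le h$. In general $M_I\le Q_I$ and $2f\ge Nh^2$, so Lemma A.1 gives $\sum_ie_i^2\le2f$.

Now let $m=\lfloor N^{1/3}\rfloor$, and let $\psi$ be the minimum of $Q_I$ over sets of size $N-m$. Almost everywhere, $\psi'=Q_I'$ for a minimizing $I$. Such a set omits the $m$ largest efforts, so $M_I\le2f/(m+1)$. By (A.5) and Lemma A.1, $\psi\le Nh^2(1+1/(m+1))$. Therefore
$$E\le\sqrt{N\psi}+\sqrt{2fm}\le Nh\big(1+\tfrac12N^{-1/3}+\sqrt2\,N^{-1/3}\big)\le Nh_N.\qquad∎$$

### A.3 Proof of Theorem 1

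Fix an equilibrium and a horizon $T$. Let $e_T$ be the average of $e$ on $[0,T]$, and let $C=1+\sup|G|/r$, which does not depend on $T$.

*Step 1: removing bursts.* We use the construction behind Riesz's rising sun lemma. On $[0,T]$ define
$$\Gamma(t)=\int_0^tG,\qquad \hat\Gamma(t)=\min_{s\in[t,T]}\Gamma(s),\qquad D=\{t:\hat\Gamma(t)=\Gamma(t)\}.$$
The function $\hat\Gamma$ is Lipschitz and nondecreasing. Its derivative $\hat G\ge0$ equals $G$ almost everywhere on $D$ and vanishes on $D^c=[0,T]\setminus D$. Since $\hat\Gamma(T)=\Gamma(T)$ and $\hat\Gamma(0)\le0$,
$$\int_{D^c}G=\Gamma(T)-\big(\hat\Gamma(T)-\hat\Gamma(0)\big)\le0.\tag{A.6}$$

Define the strictly positive quantities
$$v_k(t)=\int_t^T\exp(-r(s-t))\,z_k(s)\,\hat G(s)\,ds+\exp(-r(T-t))\,z_k(T),\qquad V_i=\frac{p_i\cdot v}{S_i}.$$

Let $t\in D$. The weight $w(s)=\exp(-r(s-t))z_k(s)$ is decreasing. The function $\Gamma-\hat\Gamma$ is nonnegative and vanishes at $t$ and at $T$. Integration by parts gives
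$$\int_t^Tw\,(G-\hat G)=-\int_t^Tw'\,(\Gamma-\hat\Gamma)\ge0.$$
The part of $u_k(t)$ coming from dates after $T$ is at least $-(C-1)w(T)$. Hence
$$u_k(t)\ge v_k(t)-\xi(t)z_k(t),\qquad \xi(t)=C\exp(-r(T-t)).$$
Note that $\int_0^T\xi\le C/r$.

*Step 2: conviction forces effort.* By (A.4) and $p_{ik}z_k\le S_i$, on $D$ we have
$$e_i+\xi-\ell\ge\max_k\frac{p_{ik}v_k}{S_i}=\frac{J_i(v)V_i}K>0.$$
Averaging over players and applying (A.1),
$$\frac1N\sum_i\frac1{V_i}\ge\frac J{K(e+\xi-\ell)}\qquad\text{on }D.\tag{A.7}$$

*Step 3: nobody expects fast discovery.* We have $(\log p_i\cdot v)'=r-\hat G/V_i$ and $p_i\cdot v(0)\le C$. Some technology has received cumulative effort at most $NTe_T/K$ by date $T$. Thus
$$p_i\cdot v(T)=S_i(T)\ge\underline p\,\exp(-NTe_T/K).$$
Integrating the derivative gives
$$\int_0^T\frac{\hat G}{V_i}\le rT+\frac{NTe_T}K+\log\frac C{\underline p}.$$
Average this over $i$. Then use (A.7) and the fact that $\hat G=N(\phi-\ell e)\ge0$ almost everywhere on $D$:
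$$\frac JT\int_D\frac{\phi-\ell e}{e+\xi-\ell}\le\frac{rK}N+e_T+O(1/T).\tag{A.8}$$

*Step 4: convexity.* Because $\phi>\ell^2$, we have $e^*>\ell$, and the function
$$H(a)=\frac{\phi-\ell a}{a-\ell}=\frac{\phi-\ell^2}{a-\ell}-\ell$$
is convex and decreasing on $(\ell,\infty)$. Let $\tau$ be its tangent line at $e^*$. The integrand in (A.8) is at least $H(e+\xi)\ge\tau(e+\xi)$.

We claim that $\int_{D^c}\tau(e+\xi)\le0$. If $\ell=0$, then $G>0$ and $D^c$ is empty. If $\ell>0$ and $D^c$ has positive measure, (A.6) says that the average of $e$ on $D^c$ is at least $\phi/\ell$. The claim follows because $\tau$ is affine and decreasing, with $\tau(\phi/\ell)\le H(\phi/\ell)=0$.

The integral in (A.8) is therefore at least $\int_0^T\tau(e+\xi)=T\tau(e_T)-O(1)$. We obtain
$$J\tau(e_T)\le rK/N+e_T+O(1/T).$$
By (3), $J\tau(e^*)=rK/N+e^*$. Since $\tau$ is decreasing, $e_T\ge e^*-O(1/T)$. ∎

### A.4 Proof of Proposition 2

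By Lemma 1, the index exceeds one and does not depend on $n$. Hence $e^*\to e_\infty(J)>h$, and the comparison follows from Theorem 1 and Proposition 1.

It remains to prove existence. Let there be $\Theta$ priors in the list, so that $N=n\Theta$. Set $b=\ell+2h\sqrt\Theta$, and let $\epsilon\in(0,h^2/2)$ be a small constant chosen in Step 2. Below, $c$ and $C$ denote positive constants independent of $n$, which may change from line to line. We take $n$ large throughout.

*Step 1: a truncated first-order system.* Consider profiles in which players with the same prior use the same plan and $\ell\le e_i\le b$. Define $m_{ik}$ and $\mu_i$ as in (2), with $g_i$ replaced by $\gamma_i=\max\{g_i,\epsilon N\}$. For large $n$, we have $\gamma_i\le2h^2N$ and $\gamma_i\ge\gamma_j/2$ for all $i,j$. The functions $\mu_i$ are positive and have a Lipschitz constant $\Lambda$ that does not depend on the profile.

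Let $X$ be the set of these profiles for which each total $e_i$ is $\Lambda$-Lipschitz. It is convex, and it is compact and metrizable in the weak topology of $L^2(\exp(-rt)dt)$. Map each profile to the set of profiles in $X$ that satisfy (A.2) with $B=b$ and its values of $m_{ik}$. This set is nonempty and convex.

Weak convergence in $X$ implies locally uniform convergence of $e_i$, $z_k$ and $m_{ik}$. The condition $\sum_ke_{ik}(\mu_i-m_{ik})=0$ therefore passes to limits, and the graph is closed. Take a fixed point.

*Step 2: the truncations do not bind.* Since $\eta_i\ge n\zeta_i$, equation (A.3), with $\gamma_i$ in place of $g_i$, gives
$$ne_i\mu_i\ge\gamma_i\quad\Longrightarrow\quad\mu_i'\ge r\mu_i.\tag{A.9}$$
The premise holds if $\mu_i>b-\ell$. By Lemma A.1, $\mu_i\le b-\ell$, so $e_i=\ell+\mu_i$.

We next show that $G\ge\epsilon N$. This is immediate if $\ell=0$. Suppose that $\ell>0$ and $G<\epsilon N$ at some date. For small $\epsilon$, the average of the $\mu_i$ at that date is at least $a=(h^2-\ell^2)/(2\ell)$. By (2), $\mu_i\ge\frac12\underline p^2\mu_j$ for all $i,j$, so each $\mu_i\ge\frac12\underline p^2a$. Also, $\gamma_i\le2\epsilon N$ at that date.

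Choose $\epsilon\le\underline p^4a^2/(8\Theta)$. Then (A.9) applies to every player, so $e'\ge r(e-\ell)$ whenever $e>(\phi-\epsilon)/\ell$. Lemma A.1 rules out such dates. The fixed point thus satisfies the original condition (A.2) with $B=\infty$.

*Step 3: every technology is searched quickly.* Let $U_i=\sum_km_{ik}$ be $i$'s continuation loss. We have
$$c\le\frac{\epsilon N}{r+Nb}\le U_i\le Kb,\qquad (\log S_iU_i)'=r-\frac{g_i}{U_i}\le-cN.$$
Hence $S_i(s)/S_i(t)\le C\exp(-cN(s-t))$ for $s\ge t$.

In (2), the ratio $p_{ik}z_k(s)/S_i(t)$ is bounded both by $p_{ik}(t)$ and by $S_i(s)/S_i(t)$. It is therefore bounded by their geometric mean, which gives $m_{ik}\le C\sqrt{p_{ik}(t)}$. Since $\mu_i\ge U_i/K\ge c$, nobody works on $k$ while its share $z_k/\sum_jz_j$ is below some constant. The share cannot fall while $k$ is unused, so it is bounded below at all dates. Consequently
$$z_k(s)/z_k(t)\le C\exp(-cN(s-t)).\tag{A.10}$$
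The players other than $i$ supply at least half the effort on each technology. Their effort alone therefore yields (A.10), with different constants.

*Step 4: best replies.* Fix the other players' plans. Player $i$'s flow loss from total effort $y$ is $\tilde G+(y-\ell)^2/2$, where
$$\tilde G=F-\ell\sum_{j\ne i}e_j-\tfrac12\ell^2\in[\epsilon N,F].$$
Under any finite cap $B\ge b$, a best reply exists. Indeed, the set of plans is weakly compact, and $L_i$ is weakly lower semicontinuous because $S_i$ converges pointwise and the flow loss is bounded and convex.

This best reply is optimal from every date on. By Step 3, switching to effort $\ell$ gives a continuation loss of at most $C$. Since all $m_{ik}\ge0$, the best reply has $\mu_i\le U_i\le C$. By (A.2), its effort is at most $b'=\max\{b,\ell+C\}$, which depends on neither $n$ nor $B$.

The function $\log(\tilde G+(y-\ell)^2/2)$ is convex where $(y-\ell)^2\le2\tilde G$. For large $n$, this region contains $[0,b']$. As $\log z_k$ is affine in $i$'s plan, $L_i$ is convex on plans capped at $b'$. The fixed-point plan satisfies the first-order condition, so it minimizes $L_i$ on this set. It is thus optimal under every cap $B$, and hence among all plans. ∎

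### A.5 Proof of Proposition 4

Suppose that all technologies receive effort $E/K$ and that $i$ works only on her favorites. Then $J_ie_i=K\sum_kp_{ik}(z)e_{ik}\le E$. If also $e_i>\ell$ and $(e_i-\ell)(rK+E)\le J_ig_i$, it follows that $g_i\ge e_i(e_i-\ell)$. Equivalently,
$$\tfrac12(e_i-\ell)^2\le F-\ell E+\tfrac12\ell^2.\tag{A.11}$$

*Existence.* Write $z_k=\exp(-x_k)$ and let
$$Y=\Big\{x:\sum_kx_k=0,\ x_k\ge\log\underline p\text{ for all }k\Big\}.$$
Fix $B>\ell+\sqrt{2F+\ell^2}$, and define a correspondence on $Y\times[\ell,B]^N$. The new $x$ is any minimizer on $Y$ of the convex function
$$\Psi(x)=\sum_ie_i\max_k(\log p_{ik}-x_k).$$
The new $e_i$ is the projection of $\ell+J_i(z)g_i/(rK+E)$ onto $[\ell,B]$. Kakutani's theorem gives a fixed point. It has $E>0$, since $E=0$ would imply $g_i=F>0$ and positive new efforts.

On the hyperplane $\sum_kx_k=0$, the function $\Psi$ is positive outside $Y$ and negative at zero. Thus $x$ minimizes $\Psi$ on the whole hyperplane, and some subgradient at $x$ has equal coordinates. Subgradients are the vectors $(-E_k)_k$ obtained by allocating each $e_i$ among $i$'s favorites. Some such allocation therefore gives every technology $E/K$.

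If $e_i>\ell$, then (A.11) applies, so $e_i<B$ and $F-\ell E+\ell^2/2>0$. The last inequality also holds directly if all efforts equal $\ell$. In either case $g_j>0$ for every $j$, so $e_j>\ell$. The projection is inactive, and (4) holds. The bound on $\ell E$ follows from (A.11).

*Uniqueness.* Take two steady states, the second marked by tildes, with $E\le\tilde E$. Scale the evidence so that $z\le\tilde z$, with equality exactly on a nonempty set $M$. Let $I$ be the set of players who put some effort into $M$ in the second steady state. For $i\in I$, all favorites under $z$ lie in $M$. Moreover $J_i\ge\tilde J_i$, strictly unless $M$ contains all technologies.

Consider
$$\chi(y)=(y-\ell)(rK+\tilde E)-\tilde J_i\big(F-\ell\tilde E+\tfrac12y^2\big).$$
This function vanishes at $\tilde e_i$. It is strictly increasing on $[0,\tilde e_i]$, because $\tilde J_i\tilde e_i\le\tilde E$. By (4), $\chi(e_i)\ge(J_i-\tilde J_i)g_i\ge0$. Thus $e_i\ge\tilde e_i$, strictly unless $M$ contains all technologies. But
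$$\frac{|M|E}K\ge\sum_{i\in I}e_i\ge\sum_{i\in I}\tilde e_i\ge\frac{|M|\tilde E}K\ge\frac{|M|E}K.$$
Equality holds throughout, so $z=\tilde z$ and all individual efforts agree.

*Part (ii).* Let $q=J_i/K$ and $\lambda=r+E/K$, so that (4) reads $e_i-\ell=qg_i/\lambda$. Player $i$'s steady-state loss is $g_i/\lambda$.

Consider a deviation with total effort $e_i+y'(t)$, where $y(0)=0$. Its flow loss is $g_i+(e_i-\ell)y'+(y')^2/2$, which is nonnegative because $g_i\ge(e_i-\ell)^2$. By Jensen's inequality, the probability of no breakthrough by $t$ is at least $\exp(-Et/K-qy)$. Here we use that no technology has posterior above $q$, while those in $i$'s steady-state plan have exactly $q$. The loss from the deviation is therefore at least
$$\frac{g_i}\lambda\int_0^\infty\exp(-\lambda t-qy)\,(\lambda+qy')\,dt=\frac{g_i}\lambda.\tag{A.12}$$
The equality holds because $\lambda t+qy\ge(\lambda-qe_i)t\ge rt$.

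*Part (iii).* Sum (4) over players and use $\sum_ie_i^2\ge E^2/N$:
$$\Big(1-\frac1{2N}\Big)(E^2-N^2h^2)\ge\sum_i(J_i-1)g_i+rNR-rK(E-N\ell).$$
Suppose that $E\le Nh$. Then $g_i\ge f-\ell Nh+\ell^2/2\ge(N-1)hR$. Since $\sum_iJ_i\ge NJ$, the right-hand side is at least
$$NR\,\big[(J-1)(N-1)h-r(K-1)\big]>0.$$
The left-hand side is nonpositive, a contradiction. ∎

### A.6 Other Proofs

In the symmetric teams below, every player has conviction $A<2N$ at $z=(1,\dots,1)$. If all exert the same effort and split it evenly among their favorites, every technology receives the same amount. Equation (4) becomes
$$(e-\ell)\Big(e+\frac{rK}N\Big)=A\Big(\phi-\ell e+\frac{e^2}{2N}\Big).\tag{A.13}$$
The right-hand side is larger at $e=\ell$ and smaller for large $e$. There is thus a root $e>\ell$, and by Proposition 4 it gives an equilibrium.

**Proof of Proposition 3.** Let $m=\lfloor K/(2A)\rfloor$, and take one player for each set of $m$ technologies. She assigns probability $A/K$ to each technology in her set and spreads the remainder evenly. As $K\to\infty$, we have $N/K\to\infty$, and the root of (A.13) tends to $e_\infty(A)$.

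Uniform evidence shows that $J\le A$. For a lower bound, fix $z$ and consider its $L=\lceil\sqrt K\rceil$ largest coordinates. Let $z_*$ be the smallest of these. A fraction at least $\alpha=1-(1-m/K)^L$ of players have one of these technologies in their set. For such a player, $M=\max_kp_{ik}z_k$ is at least $Az_*/K$, and
$$p_i\cdot z\le LM+z_*\le(L+K/A)M.$$
Thus $J\ge\alpha^2/(L/K+1/A)$, which tends to $A$. ∎

**Proof of Theorem 2.** Let $S=\pi\cdot z$, with $\pi$ uniform in part (ii). Integration by parts, as in (1), gives
$$\Delta=\int_0^\infty\exp(-rt)\,S\,\big(G+\tfrac12h^2\big)\,dt-R.\tag{A.14}$$

(i) Let $W=\pi\cdot u/S$ and $\eta=-S'/S\ge0$. The function $W$ is bounded and Lipschitz, with
$$W'=(r+\eta)W-G.\tag{A.15}$$
Suppose that $W>0$, so that the positive part $u^+$ is nonzero. By (A.4),
$$K(e_i-\ell)\ge J_i(u^+)\frac{p_i\cdot u^+}{S_i}\ge\kappa J_i(u^+)\frac{\pi\cdot u}{S_i}.$$
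The average of the $S_i$ is $S$. Applying (A.1) with $V_i=1/S_i$ gives $K(e-\ell)\ge\kappa JW$.

If $W$ exceeds $\bar W=K(\phi-\ell^2)/(\ell\kappa J)$, then $e>\phi/\ell$. In that case $G<0$ and $W'\ge rW$. Lemma A.1 gives $W\le\bar W$. By (A.14), $\Delta\le W(0)+h^2/(2r)$, which proves the claim.

(ii) By Proposition 1 and Jensen's inequality, $S(t)\ge\exp(-Nh_Nt/K)$. Also $G+h^2/2\ge N(h^2-\ell h_N)\ge0$. Substitute both bounds into (A.14). ∎

**Proof of Theorem 3.** Existence follows from (A.13). The average prior is uniform, and $\kappa=(K-A)/(K-1)\in[\frac12,1]$. We show that $J\ge(A/48)^{1/3}$.

Normalize $\sum_kz_k=1$ and let $s=K\max_kz_k\in[1,K]$. For player $i$, put $M=\max_kp_{ik}z_k$. Then
$$p_i\cdot z\le M+\frac\kappa K,\qquad M\ge\frac{\kappa s}{K^2},\qquad M\ge\frac{Az_i}K.$$
The first two inequalities give $J_i\ge K/(1+K/s)\ge s/2$ for every $i$. The first and third give $J_i\ge K/(1+2K/A)\ge A/3$ whenever $z_i\ge1/(2K)$. Coordinates of that size carry at least half the mass, so there are at least $K/(2s)$ of them. Therefore
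$$\Big(\frac1N\sum_i\sqrt{J_i}\Big)^2\ge\max\Big\{\frac s2,\frac A{12s^2}\Big\}\ge\Big(\frac{s^2}4\cdot\frac A{12s^2}\Big)^{1/3}=\Big(\frac A{48}\Big)^{1/3}.$$

By (3), $e^*<\phi/\ell$ and $\phi-\ell e^*\le(\phi/\ell)(\phi/\ell+r)/J$. Since $\phi=h^2+O(1/N)$, Theorem 1 gives (i). Theorem 2(i) gives (ii). The bounds for like-minded teams follow from Proposition 1 and Theorem 2(ii).

Finally, let $A$ stay bounded and consider the equilibrium (A.13). By Proposition 4(i), $\ell e\le h^2+o(1)$. If $\ell e\to h^2$ along a subsequence, the right-hand side of (A.13) would tend to zero and the left-hand side to a positive number. This is impossible. ∎

**Proof of Proposition 5.** By Jensen's inequality, the average loss under the uniform prior is at least
$$\int_0^\infty\exp\Big(-rt-\frac NK\int_0^te\Big)\big(F+\tfrac12e^2\big)\,dt,$$
with equality when effort is spread evenly over players and technologies. Set $q=N/K$ and $\lambda=r+qe^P$. The definition of $e^P$ says that $e^P=q(F+(e^P)^2/2)/\lambda$. The calculation in (A.12) then shows that the constant path $e^P$ minimizes the integral.

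In a steady state, take a player with $e_i\ge e$. Equation (4) and $J_ie_i\le E$ give $e_i^2(rK+E/2)\le EF$. Hence $e(rK+Ne/2)\le NF$, so $e\le e^P$. As $A\to N$, equation (A.13) tends to the equation defining $e^P$. ∎

**Proof of Proposition 6.** From any date on, player $i$ can exert effort $b=\sqrt{2F}$, putting half into her own idea and spreading half over all ideas. Whatever the others do, her flow loss is at most $b^2$. Her continuation loss is then at most $2b$ if her idea is good and at most $2Nb$ otherwise. In a self-enforcing profile, since $g_i\ge G$,
$$p_i\cdot u\le2b\Big(p_{ii}z_i+N\sum_{k\ne i}p_{ik}z_k\Big).$$
Summing over $i$ gives
$$W=\frac{\sum_ku_k}{\sum_kz_k}\le2b(1+N\delta)=N\omega.$$
Equation (A.15) holds for any profile of plans. Integrate it over $[0,T]$, using that $W$ is bounded and that $\int_0^T\eta\le Te_T$ by Jensen's inequality. We obtain
$$\phi-\ell e_T\le\omega\,(r+e_T)+O(1/T).$$
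Rearranging and letting $T\to\infty$ proves the claim. ∎
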